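# The Power of Cross-Fitting Under Nonregularity: Efficiency Bounds and Optimal Designs via Locality

Claude

*Autonomous unpublished manuscript*

**Abstract.** In regular problems, cross-fitting recovers all of the information that sample splitting discards. I ask how much it recovers in nonregular problems, where Fava (2026) restored valid inference through a locality condition. I derive the sharp asymptotic power bound, over all learners that meet his conditions, for any fixed number of training and test sets and a broad class of contiguous alternatives. Against dense nonparametric alternatives, $K$-fold cross-fitting retains at most the fraction $1-1/K$ of the information, so the best two-fold test is no better than the best single split. Against sparse alternatives it can be much worse. With $M$ fits, no design retains more than $M/(M+1)$ against dense alternatives, and sequential validation attains this value. The bound fails without locality. It also implies that powerful learners must have positively correlated folds.

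## 1 Introduction

The usual reason to cross-fit is efficiency. When the fitted score converges to a fixed function, the cross-fitted statistic behaves as if that function had been evaluated on the whole sample (Chernozhukov et al., 2018). Tests of predictive power and of treatment effect heterogeneity are different, because under the null the standardized score need not converge. Fava (2026) shows that the statistic is still asymptotically normal if the learner is *local*, once its variance is corrected for the correlation between folds. That gives tests of the right size. This paper determines how powerful they can be.

Consider testing whether a covariate $X$ predicts an outcome $Y\in\{-1,1\}$, which under the null is a fair coin independent of $X$. An analyst fits a predictor $\hat\mu$ on each half of the sample, averages $Y\hat\mu(X)$ over the other half, and adds the two results. Suppose that under the alternative the regression function has many small bumps of unknown sign. A single observation is then uninformative, and the evidence lies in whether nearby observations agree. The log-likelihood ratio is approximately a sum over pairs of observations.

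Half of the pairs straddle the two folds, and a linear smoother extracts their information. It already does so with one split, so exchanging the folds counts the same pairs again. The remaining pairs lie within a fold. The learner sees them during training, and one might hope that a sufficiently nonlinear learner could pass their evidence on to the test. I show that no local learner can.

Earlier power calculations concern particular learners. Kim and Ramdas (2024) find that their split version of a quadratic statistic loses a factor $\sqrt2$ in its mean shift. Chatterjee and Ramdas (2025) use all pairs by writing a kernel statistic as a martingale. The closest result is Proposition 2 of He and Yan (2026). For least squares followed by a median split, they compare cross-fitting with the sequential scheme of Luedtke and van der Laan (2016) and Wager (2024), and they optimize how the fold statistics are combined. Wager (2024) names optimal in-sample validation as a goal for future work. I am not aware of an earlier sharp bound on local power that optimizes over the learner, or over the arrangement of training and test sets.

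My first contribution is such a bound. Suppose that groups of $d$ observations contribute $\sigma_d^2$ to the variance of the log-likelihood ratio. The most powerful test then has squared mean shift $\sum_d\sigma_d^2$. With local learners, the best achievable squared shift is $\sum_d e_d\sigma_d^2$, where $e_d$ depends only on the design. For $K$ folds, $e_1=1$ and

$$e_d=\frac{d\,(1-1/K)^{d-1}}{1+(d-1)\left(\frac{K-2}{K-1}\right)^{d-2}},\qquad d\ge2, \tag{1}$$

with $0^0=1$. The proof isolates a part of the log-likelihood ratio that cannot affect the conditional mean of the statistic, whatever the learner. Locality prevents that part from affecting the statistic in any other way.

My second contribution is to optimize the design. For a budget of $M$ fits, I find the exact frontier between efficiency against regular alternatives and efficiency against dense ones.

Section 2 describes the tests and alternatives. Section 3 gives the power bound, and Section 4 gives the optimal designs. Section 5 evaluates the formulas numerically, and Section 6 concludes. The proofs are in the appendices.

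## 2 Setting and Notation

Under the null, $W_1,\dots,W_n$ are i.i.d. with law $P$ on a standard Borel space. Expectations and limits refer to the null unless stated otherwise. Write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(P)$ or $L^2(P^d)$, and $\|\cdot\|_p$ for the $L^p$ norm of a random variable. Let $W_S=(W_i)_{i\in S}$, and let $\mathcal D_{-i}$ be the sample without $W_i$.

A *design* consists of a fixed number $M$ of pairs $(A_k,B_k)$, where $A_k$ and $B_k$ are disjoint subsets of $[n]$. Fit $k$ is trained on $A_k$ and tested on $B_k$. The *type* $t_i\in\{\text{train},\text{test},\text{unused}\}^M$ records the roles of observation $i$. I assume that the empirical distribution of the types converges to some $\pi$, which always holds along a subsequence. Single splits, $K$-fold cross-fitting, repeated splits and blockwise sequential validation are all designs. Random designs are treated conditionally.

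The fitted score $\hat f_k(w)$ is a measurable function of $w$ and $W_{A_k}$. It is symmetric in the training observations and centered so that $P\hat f_k=0$. The algorithm may depend on $k$, $n$, $P$ and the alternative. Absorbing deterministic weights and normalizations into the scores, the test statistic is

$$T_n=\sum_{i=1}^n g_i,\qquad g_i=\frac1{\sqrt n}\sum_{k:\,i\in B_k}\hat f_k(W_i).$$

The alternative is a law $Q_n$ for the sample, typically a mixture of i.i.d. laws, with likelihood ratio $L_n=dQ_n/dP^n$. A bound on power against a mixture also bounds the worst-case power over its support.

For $d\ge1$, let $h_d\in L^4(P^d)$ be a symmetric kernel, possibly depending on $n$, that integrates to zero in each argument. Put

$$U_d=n^{-d/2}\sum_{S\subseteq[n],\,|S|=d}h_d(W_S).$$

Call four nonempty finite index sets *connected* if they cannot be divided into two nonempty groups with disjoint unions.

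**Assumption 1 (Alternatives).**

(i) (Expansion). For each $d$, $\|h_d\|^2/d!\to\sigma_d^2$, where $\sigma^2=\sum_d\sigma_d^2\in(0,\infty)$. For every $\varepsilon>0$,
$$\lim_{D\to\infty}\limsup_{n\to\infty}\ \mathbb P\Big(\Big|\log L_n-\sum_{d\le D}U_d+\frac{\sigma^2}{2}\Big|>\varepsilon\Big)=0 .$$

(ii) (Fourth moments). For any fixed connected sets $S_1,\dots,S_4$, with $v=|\bigcup_rS_r|$,
$$n^{\,v-\frac12\sum_r|S_r|}\ \mathbb E\prod_{r=1}^4h_{|S_r|}(W_{S_r})\to0. \tag{2}$$
The left side is $O(1/n)$ when the four sets have a common element.

Part (i) extends local asymptotic normality to terms of higher order. Part (ii) is a condition of the kind used by Hall (1984) and de Jong (1990) to prove normality of degenerate U-statistics. Both hold for the following product priors, which are standard in minimax testing (Ingster and Suslina, 2003).

**Lemma 1 (Sufficient Conditions).** *Let $J\to\infty$ and $J/n\to0$. Let $\psi_1,\dots,\psi_J$ have disjoint supports, with $P\psi_j=0$, $P\psi_j^2=1$ and $|\psi_j|\le C\sqrt J$. Under $Q_n$, draw i.i.d. coefficients $\xi_j$ with $|\xi_j|\le C$, and then sample from the $P$-density $1+n^{-1/2}\sum_j\xi_j\psi_j$. Put $m_d=\mathbb E\xi_1^d$, and suppose that $\sqrt J\,m_d\to\kappa_d$ for all $d\ge1$, with some $\kappa_d\neq0$. Then Assumption 1 holds with*
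$$h_d=m_d\sum_j\psi_j^{\otimes d},\qquad\sigma_d^2=\kappa_d^2/d!.$$

**Example 1 (Regular alternatives).** For i.i.d. sampling from $(1+h/\sqrt n)\,dP$, with $h\neq0$ fixed, bounded and centered, take $h_1=h$ and all other kernels zero. Then $\sigma^2=\sigma_1^2$.

**Example 2 (Dense alternatives).** Under $P$, let $X$ be uniform on $[0,1]$ and let $Y$ be an independent fair sign. Take
$$\psi_j(y,x)=y\sqrt J\,\phi(Jx-j+1),$$
where $\phi$ is smooth and supported in $(0,1)$, with $\int\phi=0$ and $\int\phi^2=1$. Let $\xi_j=\pm cJ^{-1/4}$ with equal probabilities. Then $\sigma^2=\sigma_2^2=c^4/2$. For $J\asymp n^{2/(4s+1)}$, these are Ingster's $s$-smooth regression functions at the minimax separation rate $n^{-2s/(4s+1)}$.

**Example 3 (Sparse alternatives).** In the same model, let $\xi_j$ equal each of $\pm a$ with probability $cJ^{-1/2}/2$, and zero otherwise. About $c\sqrt J$ cells carry an effect of $a$ standard errors. Here $\sigma_d^2=c^2a^{2d}/d!$ for even $d$, and $\sigma_d^2=0$ for odd $d$.

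## 3 A Power Bound for Cross-Fitting

I first state the conditions on the learner, which are imposed only under the null. I then give the bound and show that it is sharp.

Let $W\sim P$ be independent of the sample. Let $\hat f_k'$ be the score refitted after one training observation is replaced by an independent copy, with $\hat f'_k=\hat f_k$ if $A_k$ is empty. Define

$$\gamma_n=\max_k\mathbb E\|\hat f_k-\hat f_k'\|^2,\qquad \mathcal K_n=\sum_{i=1}^n\operatorname{Cov}(g_i,T_n\mid\mathcal D_{-i}).$$

**Assumption 2 (Learners).** For some $p\in(2,\infty]$:

(i) (Moments). $\max_k\|\hat f_k(W)\|_p=O(1)$.

(ii) (Stability). $n^{1/\{2(1-1/p)\}}\gamma_n\to0$.

(iii) (Locality). $\mathbb E|\mathcal K_n-1|\to0$.

These are Fava's conditions, written for a general design. Since $\mathbb E\mathcal K_n=\operatorname{Var}T_n$, part (iii) says that $T_n$ is standardized and that $\mathcal K_n$ concentrates. For two folds, in his notation,
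$$\mathcal K_n=\frac{1+n^{-1}\sum_ir_i}{1+\rho_n},$$
where the $r_i$ are the local covariance coefficients and $\rho_n$ is the cross-fold correlation. Assumption 2 follows from his Assumption 1, and from the hypotheses of his $K$-fold Theorem A.1 with $K$ fixed (Fava, 2026, Appendix A).

To define the efficiency of a design, draw $d$ types independently from $\pi$. Let $N_{k,d}$ indicate that one of them is a test point of fit $k$ and the other $d-1$ are training points of fit $k$. Let
$$\Pi_d=\sum_{k=1}^M\beta_{k,d}N_{k,d}$$
be the projection of the constant $1$ on the span of $N_{1,d},\dots,N_{M,d}$ in $L^2(\pi^d)$. Set
$$e_d=\mathbb E_\pi\Pi_d^2\in[0,1],\qquad\mathcal I=\sum_{d\ge1}e_d\,\sigma_d^2 .$$

**Theorem 1 (Power Bound).** *Let Assumption 1 hold, and let $\alpha\in(0,1)$.*

*(a) Under Assumption 2, $T_n\rightsquigarrow\mathcal N(0,1)$ and*
$$\limsup_{n\to\infty}Q_n(T_n>z_{1-\alpha})\le\Phi\big(\sqrt{\mathcal I}-z_{1-\alpha}\big). \tag{3}$$

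*(b) Under Assumption 2(i) alone, (3) holds whenever $(T_n,\log L_n)$ has a bivariate normal limit whose first coordinate is standard normal.*

*In both cases, the bound also holds for the test $|T_n|>z_{1-\alpha/2}$, and with $T_n$ replaced by any statistic equal to $T_n+o_p(1)$ under the null.*

The last statement covers estimated standard errors. In particular, it covers the test that inverts the interval in Theorem 3 of Fava (2026) when the estimand is zero under the null. For comparison, the likelihood ratio test has limiting power $\Phi(\sigma-z_{1-\alpha})$. Thus $\mathcal I/\sigma^2$ is the fraction of the information that the design retains.

**Theorem 2 (Attainment).** *Let Assumption 1 hold, and fix $D$ with $\mathcal I_D=\sum_{d\le D}e_d\sigma_d^2>0$. The scores*
$$\hat f_k(w)=\mathcal I_D^{-1/2}\sum_{d\le D}\beta_{k,d}\,n^{-(d-1)/2}\sum_{S\subseteq A_k,\ |S|=d-1}h_d(w,W_S) \tag{4}$$
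*satisfy Assumption 2 with $p=4$ and $n\gamma_n=O(1)$. Under $Q_n$, they give $T_n\rightsquigarrow\mathcal N(\sqrt{\mathcal I_D},1)$. Hence, when $\mathcal I>0$, the right side of (3) is the supremum of limiting power over all learners satisfying Assumption 2.*

For $K$-fold cross-fitting, $\beta_{k,d}$ can be taken independent of $k$, so every fold uses the same algorithm. In Example 2, $D=2$ attains the bound. The score (4) is then a multiple of $y\hat\mu_k(x)$, where $\hat\mu_k$ is the ordinary series estimator.

**Corollary 1 (Standard Designs).** *A single split with test fraction $\tau$ has $e_d=d\tau(1-\tau)^{d-1}$. For $K$-fold cross-fitting, $e_1=1$, and $e_d$ is given by (1) for $d\ge2$. In particular, $e_2=1-1/K$.*

Against regular alternatives, exchanging the two halves raises the retained fraction from $1/2$ to $1$. Against dense alternatives, it leaves the fraction at $1/2$.

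Fava reports a positive cross-fold correlation in his simulations. The bound shows that this sign is forced on any sufficiently good learner.

**Corollary 2 (Power Forces Positive Correlation).** *In $K$-fold cross-fitting, let the fold statistics $S_{1,n},\dots,S_{K,n}$ have null variance one and common correlation $\rho_n$. Suppose that $V_n=1+(K-1)\rho_n$ is bounded away from zero, and that Assumptions 1 and 2 hold with $T_n=\sum_kS_{k,n}/\sqrt{KV_n}$. If each $S_{k,n}\rightsquigarrow\mathcal N(\delta,1)$ under $Q_n$, with $\delta\ge0$, then*
$$\liminf_n V_n\ge K\delta^2/\mathcal I .$$

In Example 2, the largest squared shift for one fold is $\delta_*^2=2(K-1)\sigma^2/K^2$, and the conclusion reads
$$\liminf_n\,(K-1)\rho_n\ \ge\ 2\delta^2/\delta_*^2-1 .$$
A learner that extracts more than half of the information available to its split therefore has positively correlated folds.

The next result shows that Theorem 1(a) needs locality, even for a stable learner whose score has asymptotically constant variance.

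**Proposition 1 (Failure Without Locality).** *Take two folds in Example 2, with $J$ even and $\alpha<1/2$. There is a learner satisfying Assumptions 2(i) and 2(ii), with $n\gamma_n=O(1)$ and $\|\hat f_k\|^2\to1$ in $L^2$, and a constant $z^*$, such that*
$$\mathbb P(T_n>z^*)\to\alpha,\qquad\lim_n Q_n(T_n>z^*)>\Phi\big(\sqrt{\mathcal I}-z_{1-\alpha}\big).$$

This learner raises the correlation between the folds when it finds evidence within its training fold. Locality rules out exactly that behavior.

**Remark 1 (Comparison with results for a fixed learner).** For a given learner, exchanging two folds multiplies the squared shift by $2/(1+\rho_n)$, so it can help. Likewise, He and Yan (2026) find that cross-fitting beats sequential validation for their learner. These gains are compatible with Theorem 1. By Corollary 2, against dense alternatives, a learner that gains the factor $2/(1+\rho_n)$ starts at least that factor below the best single split.

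## 4 Optimal Designs

For $d\ge2$, every $N_{k,d}$ vanishes when all $d$ types coincide. Hence $e_d<1$ for every design with finitely many fits. The next theorem gives the smallest possible loss against dense alternatives, for each level of efficiency against regular ones.

For $x\in[0,1]$, define a sequential design with blocks $0,1,\dots,M$ of proportions $1-x,x/M,\dots,x/M$. Fit $k$ is trained on blocks $0,\dots,k-1$ and tested on block $k$.

**Theorem 3 (Efficiency Frontier).** *Every design with $M$ fits satisfies*
$$e_2\ \le\ 1-(1-e_1)^2-\frac{e_1^2}{M}\ \le\ \frac M{M+1}.$$
*The sequential design has $e_1=x$ and attains the first inequality. At $x=M/(M+1)$ it attains both.*

The theorem has three consequences.

1. Among designs with $K$ fits that are fully efficient against regular alternatives, $K$-fold cross-fitting is optimal against dense ones.
2. If only dense alternatives matter, $K$-fold cross-fitting uses exactly one fit more than necessary. Sequential validation reaches $1-1/K$ with $K-1$ fits, and no design does so with fewer.
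3. Repeating a split can be optimal. For either design in Corollary 1, using $R$ independent random partitions divides $1/e_d-1$ by $R$ (Appendix A.6). Thus $M$ independent half splits, without exchanging the halves, also attain $e_2=M/(M+1)$.

Theorem 3 is an approximate form of the theorem of Graham and Pollak (1971), which says that $M$ complete bipartite graphs cannot partition the edges of a complete graph on more than $M+1$ vertices. The proof borrows Tverberg's (1982) device of restricting a quadratic form to a subspace on which all the bipartite terms vanish.

## 5 Numerical Illustration

Table 1 evaluates the limiting formulas. No simulation is involved.

**Table 1.** Fraction $e_d$ of the order-$d$ information retained.

| Design | Fits | $d=1$ | $2$ | $3$ | $4$ | $6$ | $10$ |
|---|---|---|---|---|---|---|---|
| Single split, $\tau=1/2$ | 1 | .500 | .500 | .375 | .250 | .094 | .010 |
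| Single split, $\tau=1/d$ | 1 | 1 | .500 | .444 | .422 | .402 | .387 |
| Two folds | 2 | 1 | .500 | .750 | .500 | .188 | .020 |
| Five folds | 5 | 1 | .800 | .768 | .762 | .761 | .706 |
| Sequential, $x=1$ | 5 | 1 | .800 | .720 | .640 | .499 | .289 |
| Independent half splits | 5 | .833 | .833 | .750 | .625 | .341 | .047 |

Two folds do poorly at high orders, where strong sparse effects place their information. In Example 3, summing the series for two folds gives
$$\frac{\mathcal I}{\sigma^2}=\frac{a^2/2}{\sinh(a^2/2)},$$
which tends to zero as $a$ grows. A single split retains $\tau a^2\sinh\{(1-\tau)a^2\}/(\cosh a^2-1)$, which tends to $1/e$ when $\tau=a^{-2}$. For effects of three standard errors, two-fold cross-fitting retains at most 10% of the information, while this single split can retain 37%.

## 6 Conclusion

Locality gives cross-fitted statistics a normal limit, and it also determines how much information they can use. The loss is a projection that depends only on the design. It vanishes against regular alternatives and is positive at every higher order.

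The results concern a fixed number of fits and the contiguous alternatives of Assumption 1. As with other power envelopes, the optimal learner depends on the alternative. I have not determined the best power achievable without locality, which Proposition 1 shows can be strictly larger.

## Appendix A: Proofs

Write $\mathbb E_i=\mathbb E[\,\cdot\mid\mathcal D_{-i}]$, $\nabla_iF=F-\mathbb E_iF$ and $\mathrm i=\sqrt{-1}$. Given a decomposition $T=\sum_ig_i$ with $\mathbb E_ig_i=0$, define
$$\Gamma(F)=\sum_i\mathbb E_i[g_i\nabla_iF].$$
Then $\mathbb E\Gamma(F)=\mathbb E[TF]$. For the statistic of Section 2, $\Gamma(T_n)=\mathcal K_n$.

### A.1 Auxiliary Results

The first lemma adapts Fava's Stein bound to two statistics. Deducing independence from a vanishing cross term is an idea from the Malliavin–Stein method; see Pimentel (2022).

**Lemma A.1 (Stein Bound).** *Let $p\in(2,\infty]$. For every square-integrable real $H$,*
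$$\big|\mathbb E[Te^{\mathrm iH}]-\mathrm i\,\mathbb E[\Gamma(H)e^{\mathrm iH}]\big|\le4\sum_i\|g_i\|_p\,\{\mathbb E(\nabla_iH)^2\}^{1-1/p}. \tag{A.1}$$
*Suppose further that $\max_i\|g_i\|_p=O(n^{-1/2})$ and*
$$\sqrt n\max_i\{\mathbb E(\nabla_iT)^2+\mathbb E(\nabla_iF)^2\}^{1-1/p}\to0. \tag{A.2}$$
*If $\Gamma(T)\to v$ and $\Gamma(F)\to0$ in $L^1$, with $v$ constant, then for all real $s,u$,*
$$\mathbb Ee^{\mathrm isT+\mathrm iuF}-e^{-vs^2/2}\,\mathbb Ee^{\mathrm iuF}\to0.$$

*Proof.* Put $\delta_i=\nabla_iH$, $c_i=\mathbb E_i[g_i\delta_i]$, $Y_i=(\mathbb E_i\delta_i^2)^{1/2}$ and $\ell(x)=\min(x^2,|x|)$. Since $\mathbb E_ig_i=0$ and $|e^{\mathrm ix}-1-\mathrm ix|\le2\ell(x)$,
$$\big|\mathbb E[g_ie^{\mathrm iH}]-\mathrm i\,\mathbb E[c_ie^{\mathrm i\mathbb E_iH}]\big|\le2\,\mathbb E[|g_i|\,\ell(\delta_i)].$$
Also $|c_i|\le(\mathbb E_ig_i^2)^{1/2}Y_i$ and $\mathbb E_i|e^{\mathrm i\delta_i}-1|\le2\min(Y_i,1)$, so
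$$\big|\mathbb E[c_i(e^{\mathrm iH}-e^{\mathrm i\mathbb E_iH})]\big|\le2\,\mathbb E[(\mathbb E_ig_i^2)^{1/2}\ell(Y_i)].$$
The conjugate exponent $q\in[1,2)$ satisfies $\ell(x)^q\le x^2$. By the Hölder and Jensen inequalities, each right side is at most $2\|g_i\|_p(\mathbb E\delta_i^2)^{1-1/p}$. Summing over $i$ gives (A.1).

Now let $\varphi_n(s)=\mathbb Ee^{\mathrm isT+\mathrm iuF}$. Applying (A.1) to $H=sT+uF$ gives $\varphi_n'(s)=-sv\varphi_n(s)+o(1)$, uniformly for bounded $s$. Multiply by $e^{vs^2/2}$ and integrate. ∎

Extend the sample to $2n$ i.i.d. observations. For deterministic weights $b$ on the $(d-1)$-subsets of $[2n]$, define the random function
$$G_d[b](w)=n^{-(d-1)/2}\sum_{|S|=d-1}b(S)\,h_d(w,W_S).$$

**Lemma A.2 (Moment Bounds).** *Under Assumption 1, for fixed $d,d'$ and uniformly over weights bounded by a fixed constant:*

*(a)* $\mathbb E\langle G_d[b],G_{d'}[b']\rangle=\mathbf 1\{d=d'\}\,\|h_d\|^2\,n^{-(d-1)}\sum_Sb(S)b'(S)$;

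*(b)* $\operatorname{Var}\langle G_d[b],G_{d'}[b']\rangle\to0$;

*(c)* $\|G_d[b](W)\|_4=O(1)$.

*Proof.* Part (a) holds because the kernels integrate to zero in each argument.

For (b), take two fresh observations $W$ and $\tilde W$. The second moment is $n^{-(d+d'-2)}$ times a sum, with bounded weights, of the terms
$$\mathbb E\big[h_d(W,W_{S_1})\,h_{d'}(W,W_{S_2})\,h_d(\tilde W,W_{S_3})\,h_{d'}(\tilde W,W_{S_4})\big].$$
If $S_1\cup S_2$ and $S_3\cup S_4$ are disjoint, the term factorizes and cancels against its counterpart in the squared mean. The other nonzero terms of the squared mean have $S_1=S_2$, $S_3=S_4$ and $S_1\cap S_3\ne\emptyset$. They total $O(1/n)$.

In the other terms of the second moment, the four sets of arguments are connected. There are finitely many intersection patterns. A pattern with $v$ distinct observations, including the two fresh ones, occurs $O(n^{v-2})$ times. Its contribution is therefore bounded by a constant times the absolute value of (2), which tends to zero.

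For (c), all four factors in the fourth moment share $W$. A pattern with $v$ observations occurs $O(n^{v-1})$ times and has prefactor $n^{-2(d-1)}$. Its contribution is $O(n)$ times (2), which is $O(1)$. ∎

For fixed symmetric functions $c_d$ of $d$ types, $d\le D$, define
$$F[c]=\sum_{d\le D}n^{-d/2}\sum_{S\subseteq[n],\,|S|=d}c_d(t_S)\,h_d(W_S).$$
Let $c_d^i(S)=c_d(t_i,t_S)$ for $S\subseteq[n]\setminus\{i\}$, and zero otherwise. Then
$$\nabla_iF[c]=n^{-1/2}\sum_{d\le D}G_d[c_d^i](W_i),\qquad\max_i\|\nabla_iF[c]\|_4=O(n^{-1/2}). \tag{A.3}$$
If $g_i=n^{-1/2}u_i(W_i)$, where $u_i$ is a centered function determined by $\mathcal D_{-i}$, it follows that
$$\Gamma(F[c])=\frac1n\sum_i\sum_{d\le D}\langle u_i,G_d[c_d^i]\rangle. \tag{A.4}$$

The next lemma is a central limit theorem of de Jong's type, proved here for completeness.

**Lemma A.3.** *Under Assumption 1, $F[c]\rightsquigarrow\mathcal N(0,v_c)$, where $v_c=\sum_{d\le D}\sigma_d^2\,\mathbb E_\pi c_d^2$. Any finite family of such statistics is asymptotically jointly normal.*

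*Proof.* Decompose $T=F[c]$ using $u_i=\sum_dd^{-1}G_d[c_d^i]$. By (A.4), Lemma A.2(b) and Minkowski's inequality, $\operatorname{Var}\Gamma(T)\to0$. The summands of $F[c]$ are orthogonal, so $\mathbb E\Gamma(T)=\mathbb ET^2\to v_c$. Lemma A.2(c) and (A.3) verify the other conditions of Lemma A.1, with $p=4$ and $F=0$. Joint normality follows from linearity in $c$ and the Cramér–Wold device. ∎

### A.2 Proof of Lemma 1

We have $\|h_d\|^2=Jm_d^2$, and $|m_d|\le C^{d-2}m_2$ for $d\ge2$. Hence $\sum_{d>D}Jm_d^2/d!\to0$ as $D\to\infty$, uniformly in $n$.

**Step 1. Fourth moments.** In (2), connectedness and the disjoint supports force the same index $j$ in all four kernels. Suppose observation $i$ appears in $k_i$ of the sets. The expectation is zero if some $k_i=1$. Otherwise, use $|P\psi_j^{k}|\le(C\sqrt J)^{k-2}$ and $m_d=O(J^{-1/2})$ to bound (2) by
$$O\Big(J^{-1}\prod_{i\in\bigcup_rS_r}(J/n)^{k_i/2-1}\Big).$$
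This is $O(1/J)$, and it is $O(1/n)$ if some $k_i=4$.

**Step 2. Expansion.** The disjoint supports and the independence of the $\xi_j$ give
$$L_n=\prod_j(1+R_j),\qquad R_j=\sum_{d\ge1}m_d\,n^{-d/2}\sum_{|S|=d}\prod_{i\in S}\psi_j(W_i).$$
Thus $\sum_jR_j=\sum_dU_d$. Let $R_{j,D}$ retain the terms with $d\le D$. By orthogonality,
$$\sum_j\mathbb E(R_j-R_{j,D})^2=\mathbb E\Big(\sum_{d>D}U_d\Big)^2\le\sum_{d>D}\frac{Jm_d^2}{d!}. \tag{A.5}$$

The count in Step 1, applied to a single $j$ and all intersection patterns, gives $\mathbb ER_{j,D}^4=O(J^{-2})$. For $j\ne l$, a nonzero term of $\mathbb E[R_{j,D}^2R_{l,D}^2]$ needs $S_1=S_2$, $S_3=S_4$ and $S_1\cap S_3=\emptyset$. These terms are a subset of the nonnegative terms of $\mathbb ER_{j,D}^2\,\mathbb ER_{l,D}^2$. Hence $\operatorname{Cov}(R_{j,D}^2,R_{l,D}^2)\le0$.

It follows that $\sum_jR_{j,D}^2\to\sum_{d\le D}\sigma_d^2$ and $\max_j|R_{j,D}|\to0$ in probability. Letting $D\to\infty$ and using (A.5), we get $\sum_jR_j^2\to\sigma^2$ and $\max_j|R_j|\to0$ in probability. Therefore $\log L_n=\sum_dU_d-\sigma^2/2+o_p(1)$, and (A.5) gives Assumption 1(i). ∎

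### A.3 An Orthogonality Lemma

Split the leading part of the log-likelihood ratio as $\sum_{d\le D}U_d=F_D^\parallel+F_D^\perp$, where
$$F_D^\parallel=F[(\Pi_d)_{d\le D}],\qquad F_D^\perp=F[(1-\Pi_d)_{d\le D}].$$
The following lemma is the main step. It uses neither stability nor locality.

**Lemma A.4.** *Under Assumptions 1 and 2(i), for the decomposition of $T_n$ in Section 2, $\mathbb E|\Gamma(F_D^\perp)|\to0$.*

*Proof.* By (A.4),
$$\Gamma(F_D^\perp)=\sum_k\sum_{d\le D}\langle\hat f_k,G_d[b_{k,d}]\rangle,\qquad b_{k,d}(S)=\frac1n\sum_{i\in B_k\setminus S}(1-\Pi_d)(t_i,t_S),\quad S\subseteq[n].$$
Fix $k$ and $d$, and write $\hat f$, $A$, $b$ and $G=G_d[b]$. The weights $b$ are bounded. By the definition of the projection,
$$\bar b_n:=n^{-(d-1)}\sum_{S\subseteq A}b(S)\ \longrightarrow\ \frac1{d!}\,\mathbb E_\pi[(1-\Pi_d)N_{k,d}]=0. \tag{A.6}$$
If $d=1$, then $G=\bar b_nh_1$ and the claim follows. Suppose that $d\ge2$.

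**Step 1. Removing the learner.** Construct two copies of the sample, independently given $W_A$. In each copy, permute the observations in $A$ uniformly at random, and replace those outside $A$ by fresh draws. Let $G'$ and $G''$ be the resulting values of $G$. The learner is symmetric, so both copies produce the original $\hat f$. Thus $(\hat f,G')$ has the law of $(\hat f,G)$.

Let $\Sigma=\mathbb E[G'\otimes G'\mid W_A]$, an operator on $L^2(P)$. Then
$$\mathbb E[\langle\hat f,G'\rangle^2\mid W_A]\le\|\hat f\|^2\,\|\Sigma\|_{\mathrm{HS}},\qquad\|\Sigma\|_{\mathrm{HS}}^2=\mathbb E[\langle G',G''\rangle^2\mid W_A].$$
The Cauchy–Schwarz and Jensen inequalities give
$$\mathbb E|\langle\hat f,G\rangle|\le\big(\mathbb E\|\hat f\|^2\big)^{1/2}\big(\mathbb E\langle G',G''\rangle^2\big)^{1/4}. \tag{A.7}$$

**Step 2. The copies are nearly orthogonal.** Condition on the two permutations. Then $G'$ and $G''$ have the form $G_d[\cdot]$, with bounded weights, on at most $2n$ i.i.d. observations. They share only the observations in $A$. By Lemma A.2, the conditional variance of $\langle G',G''\rangle$ tends to zero uniformly, and its conditional mean is $\|h_d\|^2X_n$, where
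$$X_n=n^{-(d-1)}\sum_{S\subseteq A}b(S)\,b(\omega S)$$
and $\omega$ is a uniform permutation of $A$.

Expand $\mathbb EX_n^2$ over pairs $(S,\tilde S)$. Intersecting pairs contribute $O(1/n)$. For all disjoint pairs, $\mathbb E[b(\omega S)b(\omega\tilde S)]$ is the same bounded number $\mu_n$. Hence
$$\mathbb EX_n^2=\mu_n\bar b_n^{\,2}+O(1/n)\to0$$
by (A.6). So $\mathbb E\langle G',G''\rangle^2\to0$, and (A.7) completes the proof. ∎

### A.4 Proof of Theorem 1

**Step 1. The limit experiment.** Assumption 2(i) bounds $T_n$ in $L^2$, because each fit contributes a sum of conditionally independent centered terms. Any subsequence therefore has a further subsequence along which
$$\big(T_n,L_n,(F_D^\parallel,F_D^\perp)_{D\ge1}\big)\rightsquigarrow\big(T,L,(Z_D^\parallel,Z_D^\perp)_{D\ge1}\big).$$
It suffices to argue along such a subsequence.

By Lemma A.3 and $\mathbb E_\pi[\Pi_d(1-\Pi_d)]=0$, the increments of $Z_D^\parallel$ and $Z_D^\perp$ in $D$ are mutually independent centered normal variables. Their variances are $e_D\sigma_D^2$ and $(1-e_D)\sigma_D^2$. The two sequences thus converge in $L^2$ to independent variables
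$$Z^\parallel\sim\mathcal N(0,\mathcal I),\qquad Z^\perp\sim\mathcal N(0,\sigma^2-\mathcal I).$$
Assumption 1(i) and the portmanteau theorem give $L=\exp(Z^\parallel+Z^\perp-\sigma^2/2)$.

Since $\mathbb EL=1=\mathbb EL_n$, the $L_n$ are uniformly integrable. Hence $o_p(1)$ terms remain negligible under $Q_n$. Moreover, for every continuity set $C$ of $T$,
$$Q_n(T_n\in C)\to\mathbb E[\mathbf 1\{T\in C\}L]. \tag{A.8}$$

**Step 2. Independence.** Under Assumption 2,
$$\nabla_iT_n=g_i+n^{-1/2}\sum_{k:\,i\in A_k}\ \sum_{l\in B_k}\nabla_i\hat f_k(W_l).$$
For each $k$, the terms of the inner sum are centered and independent given $W_{A_k}$. Each has second moment at most $\gamma_n/2$. So $\max_i\mathbb E(\nabla_iT_n)^2=O(n^{-1}+\gamma_n)$. Together with (A.3) and Assumption 2(ii), this verifies (A.2) for $F=F_D^\perp$.

Locality gives $\Gamma(T_n)\to1$, and Lemma A.4 gives $\Gamma(F_D^\perp)\to0$. By Lemma A.1, $T$ is standard normal and independent of $Z_D^\perp$ for each $D$. It is therefore independent of $Z^\perp$.

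**Step 3. Conditional Neyman–Pearson bound.** Let $C$ be either rejection region. Given $Z^\perp$, the event $\{T\in C\}$ has probability $\alpha$, and $Z^\parallel\sim\mathcal N(0,\mathcal I)$. Thus $\mathbb P(T\in C\mid Z^\parallel,Z^\perp)$ is a randomized level-$\alpha$ test based on $Z^\parallel$. The Neyman–Pearson lemma gives
$$\mathbb E\big[\mathbf 1\{T\in C\}\,e^{Z^\parallel-\mathcal I/2}\mid Z^\perp\big]\le\Phi\big(\sqrt{\mathcal I}-z_{1-\alpha}\big).$$
Multiply by $\exp\{Z^\perp-(\sigma^2-\mathcal I)/2\}$, which has mean one, and take expectations. With (A.8), this proves (a).

**Step 4. Part (b).** Apply (A.1) with $H=uF_D^\perp$. By (A.3) and Lemma A.4, $\mathbb E[T_ne^{\mathrm iuF_D^\perp}]\to0$. Since $T_n$ is bounded in $L^2$, $\mathbb E[Te^{\mathrm iuZ_D^\perp}]=0$ for all $u$. Thus $\mathbb E[T\mid Z_D^\perp]=0$, and so $\mathbb E[TZ^\perp]=0$.

If $(T,\log L)$ is bivariate normal, (A.8) shows that $T_n\rightsquigarrow\mathcal N(\delta,1)$ under $Q_n$, where
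$$\delta=\operatorname{Cov}(T,\log L)=\mathbb E[TZ^\parallel].$$
Cauchy–Schwarz gives $|\delta|\le\sqrt{\mathcal I}$, which implies both power bounds. ∎

### A.5 Proof of Theorem 2

The scores (4) are symmetric and centered. Each is a finite sum of functions $G_d[\cdot]$ with bounded weights, so Lemma A.2(c) gives the moment condition. One training observation enters $O(n^{d-2})$ of the orthogonal terms of order $d\ge2$, and each term has mean squared norm $O(n^{-(d-1)})$. Hence $\gamma_n=O(1/n)$.

Collecting the coefficient of each $h_d(W_S)$ shows that
$$T_n=\mathcal I_D^{-1/2}F_D^\parallel .$$
By (A.4) and Lemma A.2(b), $\operatorname{Var}\mathcal K_n\to0$. Also $\mathbb E\mathcal K_n=\mathbb ET_n^2\to1$, so locality holds.

In the limit experiment, $T=\mathcal I_D^{-1/2}Z_D^\parallel$ is jointly normal with $\log L$, with covariance $\sqrt{\mathcal I_D}$. Equation (A.8) gives the stated limit under $Q_n$. Finally, $\mathcal I_D\uparrow\mathcal I$. ∎

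### A.6 Proofs of Corollaries 1 and 2

For a single split, $\Pi_d=N_{1,d}$, which has mean $d\tau(1-\tau)^{d-1}$.

For $K$ folds, the projection is invariant under relabeling the folds. It is therefore a multiple of $N=\sum_kN_{k,d}$, the number of folds that receive exactly one of $d$ uniform draws. Hence $e_d=(\mathbb EN)^2/\mathbb EN^2$. For $d=1$, $N=1$. For $d\ge2$,
$$\mathbb EN=d\Big(1-\frac1K\Big)^{d-1},\qquad\mathbb E[N(N-1)]=d(d-1)\Big(1-\frac1K\Big)\Big(1-\frac2K\Big)^{d-2},$$
which gives (1).

For either design, $1/e_d-1=\operatorname{Var}N/(\mathbb EN)^2$. With $R$ independent partitions, the limiting type distribution is a product. By symmetry, $N$ is then replaced by a sum of $R$ independent copies, which divides this ratio by $R$.

For Corollary 2, take a subsequence along which $V_n\to V=\liminf V_n$ and the fold statistics converge jointly under $Q_n$. The limit of $T_n$ under $Q_n$ has mean $\delta\sqrt{K/V}$. Since (3) holds for every $\alpha$, this limit is stochastically dominated by $\mathcal N(\sqrt{\mathcal I},1)$. Hence $\delta\sqrt{K/V}\le\sqrt{\mathcal I}$. ∎

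### A.7 Proof of Theorem 3

Let $\mathsf a_k,\mathsf b_k\in L^2(\pi)$ indicate the training and test types of fit $k$. Then
$$N_{k,1}=\mathsf b_k,\qquad N_{k,2}=\mathsf a_k\otimes\mathsf b_k+\mathsf b_k\otimes\mathsf a_k.$$
Let $\mathcal R$ be the self-adjoint operator on the finite-dimensional space $L^2(\pi)$ with kernel $1-\Pi_2$. Its squared Hilbert–Schmidt norm is $1-e_2$. Since $\mathsf a_k\mathsf b_k=0$, its kernel equals one on the diagonal, so $\operatorname{tr}\mathcal R=1$.

Let $\mathcal V=\operatorname{span}(\mathsf b_1,\dots,\mathsf b_M)$. The compression of each $N_{k,2}$ to $\mathcal V^\perp$ is zero. So the compression of $\mathcal R$ to $\mathcal V^\perp$ is $(1-\Pi_1)\otimes(1-\Pi_1)$, which has trace $1-e_1$ and squared norm $(1-e_1)^2$.

The compression of $\mathcal R$ to $\mathcal V$ then has trace $e_1$. Since $\dim\mathcal V\le M$, its squared norm is at least $e_1^2/M$. Adding the two diagonal blocks,
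$$1-e_2\ge(1-e_1)^2+e_1^2/M.$$
The right side has minimum $1/(M+1)$, at $e_1=M/(M+1)$.

In the sequential design, $\Pi_1$ indicates the complement of block $0$, so $e_1=x$. The sum $\sum_kN_{k,2}$ indicates that two draws lie in different blocks, and each $N_{k,2}$ vanishes outside that event. This sum is therefore $\Pi_2$, and $e_2=1-(1-x)^2-x^2/M$. ∎

## Appendix B: A Nonlocal Learner That Exceeds the Bound

This appendix proves Proposition 1. Let $m=n/2$, let $A_1,A_2$ be the folds, and let $\psi=(\psi_1,\dots,\psi_J)^\top$. Define
$$x_k=\frac1{\sqrt m}\sum_{i\in A_k}\psi(W_i),\qquad H_k=\frac{\sqrt2}{m\sqrt J}\sum_{\substack{i,l\in A_k\\ i<l}}\psi(W_i)^\top\psi(W_l).$$
Let $\Omega$ rotate each of $J/2$ disjoint pairs of coordinates by a right angle. It is an antisymmetric signed permutation matrix. For $0<\varepsilon\le1/2$, define $\vartheta_k\in(0,\pi/2)$ by $\cos\vartheta_k=(1+\varepsilon\tanh H_k)/2$, and set
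$$\hat f_k(w)=J^{-1/2}\,\psi(w)^\top\big(\cos\vartheta_k\,x_k+\sin\vartheta_k\,\Omega x_k\big).$$

**Step 1. Moments and stability.** We have $\|\hat f_k\|^2=|x_k|^2/J$, which tends to one in $L^2$ by Lemma A.2. Each coordinate of $x_k$ has fourth moment at most $3+O(J/m)$. Also $P\psi_j^4=O(J)$, and the supports are disjoint. So $J^{-1/2}\psi(W)^\top x_k$ and $J^{-1/2}\psi(W)^\top\Omega x_k$ have bounded fourth moments, and so does $\hat f_k(W)$.

Replacing one training observation gives
$$\|\hat f_k-\hat f_k'\|\le J^{-1/2}|x_k-x_k'|+C\,|H_k-H_k'|\,J^{-1/2}|x_k|.$$
The first term has second moment $2/m$. The second has second moment $O(1/n)$, by (A.3) and Cauchy–Schwarz. Thus $n\gamma_n=O(1)$.

**Step 2. Limit law.** Put $Z=J^{-1/2}x_2^\top x_1$ and $\tilde Z=J^{-1/2}x_2^\top\Omega x_1$. Then
$$\sqrt2\,T_n=(\cos\vartheta_1+\cos\vartheta_2)Z+(\sin\vartheta_1-\sin\vartheta_2)\tilde Z.$$
By Lemma A.3, $(H_1,H_2,Z)$ converges to a standard normal vector.

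Decompose $\tilde Z$ with $g_i=(mJ)^{-1/2}\psi(W_i)^\top\Omega x_1$ for $i\in A_2$, and $g_i=0$ otherwise. Direct calculation gives $\mathbb E(\nabla_i\tilde Z)^2=1/m$ for all $i$, and
$$\Gamma(\tilde Z)=|x_1|^2/J,\qquad\Gamma(Z)=\Gamma(H_1)=0,\qquad\Gamma(H_2)=\sqrt{2/J}\,(1-1/m)\,\tilde Z.$$
Apply Lemma A.1 to $\tilde Z$ and each linear combination of $(H_1,H_2,Z)$. It shows that $(H_1,H_2,Z,\tilde Z)$ is asymptotically standard normal. Moreover,
$$\log L_n=\frac\sigma2(H_1+H_2)+\frac\sigma{\sqrt2}Z-\frac{\sigma^2}2+o_p(1).$$
Under $Q_n$, the limit therefore has identity covariance and mean $(\sigma/2,\sigma/2,\sigma/\sqrt2,0)$.

**Step 3. Power.** Work in the limit, and write $z=z_{1-\alpha}>0$ and $\zeta=(\tanh H_1+\tanh H_2)/2$. Given $(H_1,H_2)$, the limit of $\sqrt2\,T_n$ is normal. Its standard deviation is $s=1+\varepsilon\zeta+O(\varepsilon^2)$, uniformly in $(H_1,H_2)$. Its mean is zero under the null and $(1+\varepsilon\zeta)\sigma/\sqrt2$ under the alternative.

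Under the null $\mathbb E\zeta=0$, so the tail probability at $y$ is $\mathbb E\Phi(-y/s)=\Phi(-y)+O(\varepsilon^2)$, uniformly for bounded $y$. The exact critical value is thus $\sqrt2\,z^*=z+O(\varepsilon^2)$. The limiting power is
$$\Phi\big(\sigma/\sqrt2-z\big)+\varepsilon\,z\,\Phi'\big(\sigma/\sqrt2-z\big)\,\mathbb E_Q\zeta+O(\varepsilon^2).$$
Here $\mathbb E_Q\zeta>0$, because each $H_k$ is normal with positive mean under the alternative. Since $\mathcal I=\sigma^2/2$, the power exceeds the bound (3) for all sufficiently small $\varepsilon>0$. ∎
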